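# Optimistic Policy Optimization Needs a Large Bonus

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic policy optimization by mirror descent (POMD) has regret $\tilde O(\sqrt{S^2AH^4K})$ in stochastic tabular MDPs, and its exploration bonus is $\sqrt S$ times larger than that of optimistic value iteration. Later work improved the dependence on $S$ by changing the algorithm. We show that POMD itself needs the larger bonus. If a regular count-based bonus drops below a constant after $S/\mathrm{polylog}(K)$ visits, then for every step size and all large $K$ there is a two-action MDP with fixed costs on which the regret is $K/\mathrm{poly}(S)$. With a bonus of the size used by UCBVI, the regret can be $K/\mathrm{polylog}(K)$. Consequently, every step size and every bonus $\beta/\sqrt n$ with $\beta\ge1$ give worst-case regret $\tilde\Omega(S\sqrt{AK})$, which matches the original guarantee in $S$, $A$ and $K$.

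## 1 Introduction

Policy optimization methods alternate between evaluating a policy and moving it a short distance towards better actions. They can be made to explore by subtracting a count-based bonus from the costs. Shani et al. (2020) analyzed the tabular form of this scheme, POMD. They proved a high-probability regret bound of $\tilde O(\sqrt{S^2AH^4K})$, using the bonus $\tilde\Theta(H\sqrt{S/n})$ for a pair visited $n$ times.

Optimistic value iteration needs only the bonus $\tilde\Theta(H/\sqrt n)$, and its regret scales as $\sqrt{SAK}$ (Azar et al., 2017). Its optimism proof tests the empirical model on the single function $V^*$. The proof for POMD tests the model on a value function computed from the data, and pays $\sqrt S$ to cover every such function. This payment could be a weakness of the analysis, since the value at one step sees the transitions sampled at the previous step only through visit counts.

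We prove that visit counts are enough to make POMD overfit its model.

1. With a small bonus, POMD has regret $K/\mathrm{poly}(S)$ for every step size (Section 6). For bonuses $\beta/\sqrt n$, this holds up to $\beta=\sqrt S/\mathrm{polylog}(K)$.
2. No choice of $\beta\ge1$ and step size improves on $S\sqrt{AK}$ by more than logarithmic factors. Every regular bonus that escapes the first result pays a burn-in of $\tilde\Omega(S^2A)$ (Section 7).

**Table 1.** Regret with unknown transitions. Factors of $H$, logarithms and lower-order terms are omitted.

| Algorithm | Policy update | Regret |
|---|---|---|
| UCBVI, bonus $1/\sqrt n$ (Azar et al., 2017) | Greedy | $\le\sqrt{SAK}$ |
| POMD, bonus $\sqrt{S/n}$ (Shani et al., 2020) | Exponential weights | $\le S\sqrt{AK}$ |
| RPO-SAT, reference-based bonus (Wu et al., 2022) | Projected gradient | $\le\sqrt{SAK}$ |
| Tiapkin et al. (2025), full information | Restarted when a count doubles | $\le\sqrt{SAK}$ |
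| **POMD, bonus $\beta/\sqrt n$, $1\le\beta\ll\sqrt S$ (Theorem 1)** | Exponential weights | $\ge K/\mathrm{poly}(S)$ |
| **POMD, bonus $\beta/\sqrt n$, any $\beta\ge1$ (Theorem 2)** | Exponential weights | $\ge S\sqrt{AK}$ |

## 2 Preliminaries

**Stochastic MDPs.** An MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. Costs lie in $[0,1]$, and both costs and transitions may depend on the step. We call a state together with its step a *node*, and omit step indices. A learner that plays $\pi_k$ in episode $k\in[K]$ has
$$\mathrm{Regret}(K')=\sum_{k\le K'}\big(V^{\pi_k}(s_1)-V^*(s_1)\big).$$

**Notations and Definitions.** We write $\ell=\lceil\log_2K\rceil$ and $[x]_+=\max\{x,0\}$. A bonus $b:[1,\infty)\to(0,\infty)$ is *regular* if, for all $n,\rho\ge1$,
$$b(n)\ge n^{-1/2},\qquad b(n)/\rho\le b(\rho n)\le b(n)/\sqrt\rho. \tag{1}$$
This covers $\beta/\sqrt n+\beta'/n$ for all $\beta\ge1$ and $\beta'\ge0$. The bonus may depend on $S,A,H,K$ in any way. A regular bonus is continuous and strictly decreasing, and (1) implies
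$$b(n)-b(n+1)\ge \frac{b(n)}{4n},\qquad b(n)-b(n+j)\le\frac{j\,b(n)}{n}\quad(j\ge0). \tag{2}$$

## 3 Related Work

**Optimistic Policy Optimization:** Cai et al. (2020) and Shani et al. (2020) combined bonuses with mirror descent. The work closest to ours is Wu et al. (2022). They identified the failure of $V^k\le V^*$ as the obstacle to a smaller bonus. They then obtained the leading term $\tilde O(\sqrt{SAH^3K}+\sqrt{AH^4K})$ using reference values and a Euclidean update. To our knowledge, no earlier work shows that the original algorithm fails with a smaller bonus.

**Adversarial MDPs:** Luo et al. (2021) improved the adversarial $K^{2/3}$ bound of Shani et al. to $\sqrt K$, and Li and Tsuchiya (2026) sharpened the dependence on $H$. A $\sqrt S$ dependence has been obtained under full information by restarting whenever a count doubles (Tiapkin et al., 2025; Schlisselberg et al., 2026). Under bandit feedback it has been obtained by delaying the feedback (Kulkarni et al., 2026). The restart analyses use the count profiles of Zhang et al. (2024), which limit the information carried by visit counts. Our example exploits that information.

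**Lower Bounds:** The minimax lower bound is $\Omega(\sqrt{SAH^3K})$ (Jin et al., 2018). Li et al. (2021) proved that softmax policy gradient can be exponentially slow with exact gradients. Mirror descent with exact values converges quickly, so the failure shown here is statistical. We use three familiar ideas:

- Exponential weights forgets slowly, which underlies the last-iterate lower bounds of Cai et al. (2024).
- A function that recognizes the sample has a misleading empirical mean, as in adaptive data analysis (Dwork et al., 2015).
- A combination lock keeps a nearly uniform policy away from a state.

## 4 Mirror Descent with a General Bonus

We study Algorithm 2 of Shani et al. (2020), with the bonus $b$ and the step size $\eta>0$ left free.

> **Algorithm 1: POMD$(b,\eta)$.** Start from the uniform policy $\pi_1$. In episode $k$, play $\pi_k$. Let $n,\bar c,\bar p$ be the counts, empirical costs and empirical transitions from episodes $1,\dots,k-1$.
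>
> *Policy evaluation.* Going backwards from step $H$, set $Q^k(s,a)=0$ for unvisited pairs. For the others, set
> $$Q^k(s,a)=\big[\bar c(s,a)-b(n(s,a))+\bar p(\cdot\mid s,a)V^k\big]_+ .$$
> Here $V^k(s)=\langle\pi_k(\cdot\mid s),Q^k(s,\cdot)\rangle$, and $V^k=0$ after step $H$.
>
> *Policy improvement.* Set $\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp(-\eta Q^k(s,a))$.

Below, the *value* of a node or action means $V^k$ or $Q^k$.

## 5 Freezing Lemma

At a node with two actions $a,a'$, the *lag* of $a$ in episode $k$ is $\sum_{j<k}(Q^j(a)-Q^j(a'))$. We call $a$ *frozen* when its lag is at least
$$\Lambda=\lceil 3\ell/\min\{\eta,1\}\rceil .$$

**Lemma 1 (Freezing).**

(i) A frozen action has probability at most $K^{-3}$.

(ii) Let $t\ge\Lambda$ be an integer and let $\gamma\in(0,1]$. Suppose that $Q^j(a')\le1$ for $j<t$, and that $Q^j(a)-Q^j(a')\ge\gamma$ for $t\le j<k$. If $k\ge3t/\gamma$, then $a$ is frozen in episode $k$.

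*Proof.* An action with lag $x$ has probability $1/(1+e^{\eta x})$, which gives (i). In (ii), the lag is at least $(k-t)\gamma-t\ge t$. ∎

An action that has looked better for a long time therefore stays in use long after its estimate is corrected. During that period, the node's value can lie well above its optimal value.

## 6 Policy Optimization with Small Bonuses

The following theorem is our main result. Appendices A–C contain its complete proof.

**Theorem 1.** There are absolute constants $\kappa$ and $K_0$ with the following property. Suppose that
$$K\ge K_0,\qquad \ell^{14}\le S\le K^{1/\kappa},\qquad H\ge9\ell^2 .$$
Let $b$ be regular with $b(S/\ell^{10})\le1/2$, and let $\eta>0$. Then there is an MDP with $S$ states, two actions, horizon $H$ and deterministic costs on which POMD$(b,\eta)$ satisfies
$$\mathrm{Regret}(K)\ge K/S^{\kappa}$$
with probability at least $0.9$.

*Proof sketch.* A *gate* offers a safe route of cost $v+g$, where $g=v/\ell^2$, and a route to a *hub*. The hub draws one of about $S/\ell$ identical *cells*. Each cell has a good action of total cost $v$ and a trap of total cost at least $2v$. The route to the hub is therefore optimal. Rare side entrances control the visit counts.

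**Storing optimism.** Early side traffic explores each good action well. It explores each trap only until the bonus just cancels the cost. The trap then has value near $0$, and the lag of the good action grows linearly in time. The gate does not see this optimism in cells that the hub has never drawn, because their empirical probability is zero.

**Amplifying one visit.** Suppose the hub first draws a cell in episode $t$. This raises the value of its trap very slightly. A *reader* node, which observes the cell through a transition of tiny probability, responds by redirecting its traffic. That traffic raises the value of the trap to about $2v$ within $O(t/\ell)$ episodes. The stored lag keeps the trap in use for $\Omega(t)$ more episodes. So recently drawn cells have value about $2v$, and older ones have value at least about $v$.

**Sustaining the bias.** Side traffic samples the hub about $S/\ell^5$ times in each doubling interval of time. Most cells are never drawn, and an $\Omega(1/\ell)$ fraction of the sample is always recent. The value of the hub thus exceeds $v$ by $\Omega(v/\ell)$, whereas the relevant bonuses are $O(g)$. The gate keeps choosing the safe route. ∎

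**Remark 6.1 (The threshold).** For $b(n)=\beta/\sqrt n$, the theorem applies whenever $1\le\beta\le\sqrt S/(2\ell^5)$. Shani et al. obtain $\sqrt K$ regret with $\beta=\tilde\Theta(H\sqrt S)$. For $H=9\ell^2$, these two values differ only by powers of $\ell$.

**Remark 6.2 (Greedy vs. soft improvement).** Take $H=9\ell^2$, $S=\ell^{19}$ and $\beta=\Theta(H\ell)$, which is the size of the Hoeffding bonus of UCBVI. At these sizes UCBVI has regret $\sqrt K\,\mathrm{polylog}(K)$ (Azar et al., 2017). POMD can have regret $K/\mathrm{polylog}(K)$.

**Remark 6.3 (Constants).** The proof separates its scales generously and gives $\kappa=1003$. The theorem restricts which guarantees can hold. It does not predict behavior at practical problem sizes.

## 7 Policy Optimization with Large Bonuses

A large bonus avoids Theorem 1, but it hides differences between actions.

**Lemma 2.** Let $K$ be large enough, $A,H\ge2$, and $SA\ell^2\le k\le K$. For every regular $b$ and every $\eta$, there is an MDP on which, with probability at least $0.9$,
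$$\mathrm{Regret}(k)\ge\frac k2\min\Big\{1,\,b\Big(\frac{4k}{SA}\Big)\Big\}.$$

*Proof.* Let the first transition be uniform over the $S$ states. At step 2, one action costs $0$ and the others cost $\min\{1,b(4k/(SA))\}$. All remaining costs are zero. While every count at step 2 is at most $4k/(SA)$, all values are zero and the policy stays uniform. Under uniform play, Chernoff's bound shows that some count exceeds this level within $k$ episodes with probability at most $SAe^{-\ell^2}\le0.1$. The uniform policy puts mass at least $1/2$ on the costly actions. ∎

**Theorem 2.** Let $K$ be large enough, and suppose that $A\ge2$, $S\ge\ell^{14}$, $H\ge9\ell^2$ and $K\ge AS^{2\kappa+2}$. Fix any $\eta>0$. Each statement below holds with probability at least $0.9$ on some MDP with $S$ states, at most $A$ actions and horizon $H$.

(i) If $b(n)=\beta/\sqrt n$ with $\beta\ge1$, then $\mathrm{Regret}(K)\ge S\sqrt{AK}/(8\ell^5)$.

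(ii) If $b$ is regular, then either $\mathrm{Regret}(K)\ge K/S^\kappa$, or $\mathrm{Regret}(k)\ge k/4$ for $k=\lfloor S^2A/(4\ell^{10})\rfloor$.

*Proof.* If $b(S/\ell^{10})\le1/2$, Theorem 1 gives regret at least $K/S^\kappa\ge S\sqrt{AK}$. Otherwise, Lemma 2 with the stated $k$ gives (ii). In the setting of (i) we then have $\beta>\sqrt S/(2\ell^5)$, and Lemma 2 with $k=K$ gives the bound. ∎

## 8 Discussion

**Memory vs. Restarts.** The example relies on lag that accumulates before a transition is observed and affects the policy afterwards. Greedy updates keep no such lag, and restarts erase it. Theorem 2 shows that reaching $\sqrt{SAK}$ requires more than retuning the two constants of POMD.

**Other Bonuses.** We do not rule out that a bonus such as $\tilde O(\mathrm{poly}(H)(1/\sqrt n+S/n))$ gives POMD regret $\tilde O(\mathrm{poly}(H)(\sqrt{SAK}+S^2A))$. Theorem 2(ii) shows that no regular bonus can avoid the second term in a guarantee for all $K'\le K$. We also do not treat bonuses that depend on estimated values, time-varying step sizes, or the optimal dependence on $H$.

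## References

- Azar, M. G., Osband, I., and Munos, R. Minimax regret bounds for reinforcement learning. ICML, 2017.
- Cai, Q., Yang, Z., Jin, C., and Wang, Z. Provably efficient exploration in policy optimization. ICML, 2020.
- Cai, Y., Farina, G., Grand-Clément, J., Kroer, C., Lee, C.-W., Luo, H., and Zheng, W. Fast last-iterate convergence of learning in games requires forgetful algorithms. NeurIPS, 2024.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. Preserving statistical validity in adaptive data analysis. STOC, 2015.
- Jin, C., Allen-Zhu, Z., Bubeck, S., and Jordan, M. I. Is Q-learning provably efficient? NeurIPS, 2018.
- Kulkarni, A., Nguyen, K., Chang, W., and Dai, Y. Introducing feedback delays to non-delayed adversarial MDPs. arXiv:2611.17214, 2026.
- Li, G., Wei, Y., Chi, Y., Gu, Y., and Chen, Y. Softmax policy gradient methods can take exponential time to converge. COLT, 2021.
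- Li, M. and Tsuchiya, T. Closing the horizon gap in policy optimization for adversarial MDPs. arXiv:2610.12362, 2026.
- Luo, H., Wei, C.-Y., and Lee, C.-W. Policy optimization in adversarial MDPs: Improved exploration via dilated bonuses. NeurIPS, 2021.
- Schlisselberg, O., Cohen, A., and Mansour, Y. Improved regret via variance-aware policy optimization in adversarial MDPs. arXiv:2611.17469, 2026.
- Shani, L., Efroni, Y., Rosenberg, A., and Mannor, S. Optimistic policy optimization with bandit feedback. ICML, 2020.
- Tiapkin, D., Chzhen, E., and Stoltz, G. Narrowing the gap between adversarial and stochastic MDPs via policy optimization. AISTATS, 2025.
- Wu, T., Yang, Y., Zhong, H., Wang, L., Du, S. S., and Jiao, J. Nearly optimal policy optimization with stable at any time guarantee. ICML, 2022.
- Zhang, Z., Chen, Y., Lee, J. D., and Du, S. S. Settling the sample complexity of online reinforcement learning. COLT, 2024.

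## Appendix A: The Hard MDP

Set $\kappa=1003$. We take $K_0$, and hence $\ell$ and $S$, large enough for all the inequalities below. Asymptotic notation refers to $K\to\infty$ and is uniform in $S,H,b,\eta$.

### A.1 Additional Notation

Define
$$L=\ell^2,\quad m=\lfloor S/(2\ell)\rfloor,\quad N=\lceil S/\ell^{10}\rceil,\quad M=\ell^5N,\quad n_0=16N,$$
$$n'=n_0/2+n_0^{2/3},\qquad v=b(n_0)/2,\qquad g=v/L .$$
Let $q$ solve $b(q)=g$. From (1) and the hypotheses,
$$N\ge\ell^4,\quad 8v\le b(N)\le\tfrac12,\quad 2Ln_0\le q\le 4L^2n_0=64M/\ell\le S,\quad g\ge S^{-1/2}. \tag{3}$$

Let $n_1=S^{26}$, let $n_2$ be the least integer with $b(n_2)\le S^{-27}$, and put $\theta=b(n_2)$. Since $n^{-1/2}\le b(n)\le\sqrt{S/n}$ for $n\ge S$,
$$S^{54}\le n_2\le S^{55},\qquad S^{-27}/2\le\theta\le S^{-27}.$$
Let $q_j=0.55\cdot2^{-j}n_2$, and choose $D$ so that $S^6\le q_D<2S^6$. Then $2\le D\le\ell/10$. Finally, set
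$$\xi=S^{-84},\qquad\lambda=S^{-1002},\qquad T_i=\Lambda S^{200i}\quad(i=1,\dots,5).$$

We always apply Lemma 1(ii) with $\gamma=S^{-31}$. Thus a gap of at least this size from episode $t$ onwards freezes an action from episode $S^{32}t$ onwards.

### A.2 Building Blocks

Every node has two actions, and unspecified costs are zero. The *sink* is an absorbing state of zero cost.

**Taps.** The initial node begins a path of zero-cost nodes, each with two identical actions. Random exits from this path send the trajectory directly to chosen nodes. A node is *tapped* when it is entered in this way. The exit probabilities can realize any tap probabilities with sum at most one, and the remaining mass goes to the sink. Taps are independent across episodes and do not depend on the policy.

**Metered actions.** An action is *metered with quota $n$* if it costs $b(n)+\xi$. All quotas are integers in $[N,2S^{55}]$, so (1) and (2) give $b(n-1)-b(n)\ge2\xi$. Two properties follow.

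- After $n$ uses, the action always has value at least $\xi$.
- If its successors have value at most $\xi$, then its value is $0$ at counts below $n$, and at most $2\xi$ at count $n$.

**Reservoirs.** A reservoir $R(d,n)$ is a path of $d$ nodes leading to the sink. Both actions at each node cost $b(n)$. The first node is tapped with probability $S^{100}/T_2$. The value of a reservoir means the value of its first node, which never exceeds $d\,b(n)$. Each occurrence of $R(d,n)$ below is a separate copy.

**Sources.** A source $(u,n,\tau)$ has target $u$, quota $n$ and scale $\tau$. It is a node tapped with probability $n/\tau$. Its action *idle* leads to the sink. Its action *fire* is metered with quota $n$ and leads to a private buffer node, both of whose actions lead to $u$.

### A.3 Assembly

There is a lock $u_1,\dots,u_L$, a gate $G$, a hub $E$ and $m$ cells. The node $u_1$ is tapped with probability $1/2$. Each cell has its own nodes $x,z,r,y_1,\dots,y_D$ and its own path of $D-1$ *relay* nodes.

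| Node | Action | Cost | Successor |
|---|---|---|---|
| $u_j$ | quit | $\lambda$ | sink |
| | advance | $0$ | $u_{j+1}$; for $j=L$, $G$ w.p. $\lambda$, else sink |
| $G$ | safe | $0$ | $R(L+1,q)$ |
| | go | $0$ | $E$ |
| $E$ | draw | $0$ | $x$ of a uniformly random cell |
| | spare | $0$ | $R(7L,q)$ |
| $x$ | good | $0$ | $R(L,q)$ |
| | trap | metered, quota $n_0$ | first relay |
| relay | both | $b(n')$ | next relay; $z$ after the last |
| $z$ | stop | $b(n_0)$ | sink |
| | spare | $b(n')$ | $R(2,n_0)$ |
| $r$ | probe | metered, quota $n_1$ | $x$ w.p. $q/(4n_1)$, else sink |
| | release | $b(n_2)$ | $y_1$ or $R(1,n_2)$, w.p. $1/2$ each |
| $y_j$ | pass | $0$ | $y_{j+1}$; for $j=D$, $z$ w.p. $S^{-8}$, else sink |
| | spare | $b(q_j)$ | $R(1,q_j)$ |

There are two groups of sources.

- The *early* sources are $(G,\lfloor q/2\rfloor,T_1)$ and, for each cell, $(r,n_1+n_2,T_1)$.
- The *late* sources have scales $\tau\in\{T_4,2T_4,\dots,2^\ell T_4\}$. For each such $\tau$ there are $\ell^5$ copies of $(E,N,\tau)$ and, for each cell, one source $(r,S^{10},\tau)$.

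The node $r$ is the reader from the proof sketch. The nodes $y_j$ allow *release* to be sampled heavily in the early episodes without any of that traffic reaching $z$.

Place $u_1$ at step $2$ and $G$ at step $L+2$. Place $E$ and every $r$ at step $L+3$, and each source two steps before its target. Both routes to $z$ then arrive at step $L+4+D$, and the construction ends before step $9L\le H$.

No step has more than $(m+\ell^5)(\ell+2)+O(1)\le S$ nodes. There are at most $S$ sources and at most $S$ reservoirs. The tap probabilities sum to $1/2+o(1)$, and all costs lie in $[0,1]$ by (3).

### A.4 Regret of One Episode

Every path from $E$ costs at least $v$, and *draw* followed by *good* costs exactly $v$. The safe route costs $v+g\le1$. Let $p_k=\prod_j\pi_k(\text{advance}\mid u_j)$. Every tap contributes nonnegative regret, so keeping only the tap of $u_1$ gives
$$V^{\pi_k}(s_1)-V^*(s_1)\ge\frac{\lambda g}{2}\big(1-p_k\,\pi_k(\text{go})\big). \tag{4}$$

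Suppose that $\eta\le1$ and $k\le T_5$. The lag of *quit* is at most $\lambda T_5\le1/\eta$, so *advance* has probability at most $3/4$. Hence
$$p_k\le(3/4)^L\le K^{-2}. \tag{5}$$

If $T_5\ge K/2$, then $\eta\le1$, since otherwise $T_5=3\ell S^{1000}<K/2$. In that case (4) and (5) already give regret at least $\lfloor K/2\rfloor\lambda g/4\ge K/S^\kappa$. **We assume from now on that $T_5<K/2$.**

## Appendix B: Failure Events

We draw the following independent sequences in advance: the taps of all episodes, a sequence of successors for each action in the table, and a sequence of uniform variables for each node. At successive visits to a node, its first action is played if the next uniform variable $U$ is below that action's probability.

We call $\mathbf 1\{U<1/2\}$ the *coin* of the visit. A node with a uniform policy follows its coins. A source with quota $n$ is *scheduled* in the first $n$ episodes in which it is tapped and its coin selects *fire*.

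Put $W=\Lambda/\xi$. The failure event is that one of the following properties fails. We omit the sink and the initial path, whose actions are irrelevant.

**(P1)** None of the first $K$ uniform variables of any node lies within $K^{-3}$ of $0$ or $1$. Hence frozen actions are never played.

**(P2)** Consider any sequence of tap indicators, coins, or indicators of a given successor, and let $p$ be its mean. On every interval $I\subseteq[K]$, its sum is $p|I|\pm O(\sqrt{p|I|\ell}+\ell)$.

**(P3)** In the first $3T_1$ episodes, taps of early sources are more than $W$ episodes apart, and no reservoir is tapped. No late source is tapped in the first $T_3$ episodes. No source with quota $n$ is tapped in the $W$ episodes following its $n$-th scheduled episode.

**(P4)** In every cell, the first $\lfloor q_D\rfloor$ successors of *pass* at $y_D$ are the sink. So are the successors of *probe* numbered $n_1+1,\dots,n_1+S^{11}$.

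**(P5)** Among the first $2\ell M$ successors of *draw*, no cell appears more than $\ell$ times, and at most $M/\ell$ entries repeat an earlier entry.

**(P6)** No trajectory reaches $G$ from the lock in the first $T_5$ episodes.

Each property fails with probability $o(1)$:

- For (P1), a union bound gives $O(\ell^2S/K^2)$.
- For (P2), apply Bernstein's inequality and a union bound over $\mathrm{poly}(K)$ sequences and intervals.
- For (P3), the early sources have total tap probability at most $S^{56}/T_1$. A close pair of taps therefore has probability at most $3WS^{112}/T_1=3S^{-4}$. The other three conditions fail with probabilities at most $3S^{101}T_1/T_2$, $S^{11}T_3/T_4$ and $2S^{56}W/T_1$.
- For (P4), a union bound gives $m(2S^{-2}+S^{11}q/n_1)=O(1/S)$.
- For (P5), note that $2\ell M/m\le12/\ell^3$. The first condition fails with probability at most $m(12/\ell^3)^\ell$. The expected number of repeats is at most $24M/\ell^2$, so Markov's inequality handles the second.
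- For (P6), use (5) if $\eta\le1$, and use $\lambda T_5\le1/S$ if $\eta>1$.

Thus the *good event*, on which all six properties hold, has probability at least $0.9$.

We record one consequence. The taps of a source within an interval use consecutive coins. Applying (P2) twice to a source $(u,n,\tau)$ gives the following statement.

**(Sch)** Let $I\subseteq[K]$ be an interval and let $\mu=n|I|/(2\tau)$. The number of scheduled episodes in $I$ is at most $\mu+O(\sqrt{\mu\ell}+\ell)$. If $I\subseteq[1,\tau]$, it is at least $\mu-O(\sqrt{\mu\ell}+\ell)$. If $3\tau\le K$, all $n$ scheduled episodes occur by episode $3\tau$.

## Appendix C: Regret Analysis – Proof of Theorem 1

We work on the good event, so the rest of the argument is deterministic. We refer to episodes $1,\dots,3T_1$ as *loading*. Call episode $k$ *orderly* if three conditions hold.

- **(O1)** Each source fires if and only if it is scheduled.
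- **(O2)** A trajectory from the lock does not reach $G$ if $k\le T_5$, and does not play *go* if $k>T_5$.
- **(O3)** If $k>3T_1$, no action named *spare* is played.

**Lemmas 3–8 concern an episode $k\le K$ and assume that all earlier episodes are orderly.** They therefore also apply to every episode before $k$. We first deduce the theorem from them.

*Proof of Theorem 1.* We show by induction that every episode is orderly. Suppose this holds before episode $k$.

For (O1), consider a source that has not used up its quota $n$. Its target has so far had value at most $b(n)$. For early sources this follows from Lemma 3. For late sources it follows from Lemma 5, because $7v\le b(N)$ and $S^{-24}\le b(S^{10})$. Its buffer has therefore always had value zero, and so have both actions of the source. Hence the source follows its coin.

Once a source has used up its quota, *fire* has value at least $\xi$ and *idle* has value $0$. By (P3), *fire* is frozen at every later tap. This proves (O1).

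For (O2), use (P6) when $k\le T_5$. When $k>T_5$, Lemma 8 gives $Q^j(\text{go})-Q^j(\text{safe})\ge g$ for $T_4\le j<k$. So *go* is frozen.

For (O3), no node with a spare action is visited in episodes $3T_1+1,\dots,T_3$, by (O1), (O2) and (P3). In later episodes all spare actions are frozen, by Lemma 5.

This completes the induction, and shows that *go* is frozen for every $k>T_5$. By (4), the regret is at least $(K/2)\lambda g/4\ge K/S^\kappa$. ∎

**Lemma 3 (Loading).** During loading, every action at $G$, at $E$, in a cell or in a reservoir has value $0$, with two exceptions. *Trap* has value $\xi$ once its quota is used, and *probe* has value in $[\xi,2\xi]$ once its quota is used. At the end of loading, the counts are as follows.

- *Go* and *good* have counts in $[q/5,q]$. Both actions at $E$ have counts in $[q/10,q]$.
- *Trap*, *probe* and *release* have counts $n_0$, $n_1$ and $n_2$. Of the probes, $(1/4\pm o(1))q$ reached $x$.
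- Each action at $y_j$ has a count in $[0.8q_j,q_j]$.
- Each action at a relay or at $z$ has a count within $n_0^{2/3}/2$ of $n_0/2$.

*Proof.* During loading, only early sources feed these nodes. By (Sch), they complete their quotas by episode $3T_1$.

We use induction on the episode. As long as the claimed values have held, each node follows its coins until its metered action, if it has one, reaches its quota. By (P3), that action is frozen at all later visits during loading. So the current counts are at most the final counts produced by this rule.

We compute those final counts from (P2). Each action at $G$ gets $(1/4\pm o(1))q$ uses, and each action at $E$ gets $(1/8\pm o(1))q$. *Probe* reaches its quota within the first $3n_1$ visits to $r$, which leaves exactly $n_2$ uses of *release*. The node $x$ receives $(1/4\pm o(1))q$ probes and at most $\ell$ draws. Exactly $n_0=o(q)$ of these visits use *trap*.

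Each halving along $y_1,\dots,y_D$ has relative error $O(\sqrt{\ell/S^6})$. Hence each action at $y_j$ gets $(1\pm o(1))2^{-j-1}n_2$ uses, which lies in $[0.8q_j,q_j]$. By (P4), none of this traffic reaches $z$. The relays and $z$ therefore get exactly $n_0$ visits. These split evenly up to $O(\sqrt{n_0\ell})\le n_0^{2/3}/2$.

In particular, every unmetered action whose cost is specified as $b(n)$ is used at most $n$ times, so its bonus covers its cost. Backward induction over the steps now gives the claimed values. The only unmetered action that can have a successor of positive value is *draw*. Its successors have value at most $\xi$, and its bonus is at least $b(q)>\xi$. ∎

**Lemma 4 (Reservoirs).** For $k\ge T_2$, every reservoir $R(d,n)$ has value at least $(1-1/S)\,d\,b(n)$.

*Proof.* All reservoirs have $n\le n_2$, so $b(n)\ge\theta\ge S\,b(S^{60})$. It suffices to show that each action in a reservoir is used at least $S^{60}$ times before episode $T_2$.

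Suppose that $a$ is not, and let $a'$ be the other action at its node. By (P2), the node is visited at least $5S^{60}$ times before episode $t=T_2/S^{39}$. So $a'$ has count at least $4S^{60}$ from then on. The two actions have the same cost and successor, and this cost exceeds $b(S^{60})$. Hence, for $t\le j<T_2$,
$$Q^j(a')-Q^j(a)\ge b(S^{60})/2\ge S^{-31}.$$
All reservoir values are at most $1$, so $a'$ is frozen during $[T_2/S^7,T_2)$. This interval contains more than $S^{60}$ taps of the reservoir. All of them use $a$, which is a contradiction. ∎

**Lemma 5 (Bounds after loading).** In episode $k$,
$$Q^k(\text{good})\le v,\quad Q^k(\text{trap})\le5v,\quad V^k(E)\le7v,\quad Q^k(\text{release})\le3\theta,\quad V^k(r)\le S^{-24}.$$
If $k\ge T_2$, then $Q^k(\text{good})\ge v-6g$ and $Q^k(\text{release})\ge\theta/4$, and each spare action has a larger value than the other action at its node. If $k\ge S^{32}T_2$, every spare action is frozen.

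*Proof.* Lemma 3 covers loading, so let $k>3T_1$. The counts at $G$, $E$ and the non-reservoir nodes of the cells do not change in episodes $3T_1+1,\dots,T_3$.

Afterwards, each $r$ receives at most $(\ell+1)S^{10}\le S^{11}$ visits. By (P4), none of them reaches $x$. The total number of draws is at most $q+(\ell+1)M\le2\ell M$. By (P5), each $x$ therefore receives at most $\ell$ visits after loading.

*The nodes $z$, $x$ and $E$.* The relay actions and the spare action at $z$ have counts within $n_0^{2/3}$ of $n_0/2$. For each of them, (2) shows that cost minus bonus lies in $[-O(vn_0^{-1/3}),0]$. Since $Dn_0^{-1/3}=o(1)$, we obtain
$$Q^k(\text{trap})=\xi+b(n_0)-b(n_{\rm trap})+w^k,\qquad [V^k(z)-o(v)]_+\le w^k\le V^k(z). \tag{6}$$
Here $w^k$ is the value of the first relay, and $n_{\rm trap}\in[n_0,n_0+\ell]$ is the current count of *trap*.

At $z$, *stop* has value at most $2v$ and *spare* has value at most $4v$. Thus (6) and (2) give $Q^k(\text{trap})\le5v$. Also $Q^k(\text{good})\le v$. At $E$, it follows that *draw* has value at most $5v$, while *spare* has value at most $7v$.

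For $k\ge T_2$, Lemmas 3 and 4 give
$$Q^k(\text{good})\ge(1-1/S)v-5g\ge v-6g,$$
$$Q^k(z,\text{spare})\ge3v,\qquad Q^k(E,\text{spare})\ge6v .$$
So the spare actions at $z$ and $E$ are frozen from episode $S^{32}T_2$ onwards.

*The nodes $y_j$.* The spare action at $y_j$ has count in $[0.8q_j,q_j]$. Its cost minus bonus therefore lies in $[-b(q_j)/4,0]$. Its value is always at most $b(q_j)$. For $k\ge T_2$, its value is at least $b(q_j)/2\ge\theta/2$.

We show by downward induction on $j$ that *pass* at $y_j$ has had value $0$ in all episodes up to $k$. This also implies that *spare* at $y_j$ is frozen from episode $S^{32}T_2$ onwards.

For $j=D$, the count $n$ of *pass* after loading lies between $0.8S^6$ and $2S^6+(\ell+1)S^{10}$. By (P2), at most $3\ell S^2$ of its successors were $z$. Since $V^k(z)\le1$, its empirical continuation value is at most $3\ell S^2/n\le n^{-1/2}\le b(n)$.

For $j<D$, the induction hypothesis shows that *spare* at $y_{j+1}$ has probability at most $1/2$. So $y_{j+1}$ has value at most $b(q_{j+1})/2\le b(q_j)$. Up to episode $T_3$, the bonus of *pass* at $y_j$ is at least $b(q_j)$ and covers this value. After episode $T_3$, *spare* at $y_{j+1}$ is frozen, so $y_{j+1}$ has value at most $K^{-3}\le b(K)$. This completes the induction.

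*The node $r$.* For *release*, cost minus bonus lies in $[0,\theta]$. Its reservoir has value at most $\theta$, and $V^k(y_1)\le b(q_1)/2\le2\theta$. Hence $Q^k(\text{release})\le3\theta$. The reservoir has empirical probability at least $1/3$, so Lemma 4 gives $Q^k(\text{release})\ge\theta/4$ for $k\ge T_2$.

For *probe*, let $\bar w$ be the empirical probability of $x$. Then $\bar w\in[q/(5n_1),q/n_1]$. By (2), we have $b(n_1)-b(n_1+S^{11})\le S^{-27.5}$. Therefore
$$\bar w\,V^k(x)\le Q^k(\text{probe})\le\xi+S^{-27.5}+\bar w\,V^k(x). \tag{7}$$
Both actions at $r$ thus have value at most $S^{-24}$. ∎

We say that a cell is *marked* in episode $t$ if $t$ is the first episode after loading in which its node $x$ is visited. Such a visit is a draw, and $t>T_3$.

**Lemma 6 (Unmarked cells).** Suppose that a cell is not marked before episode $k$. Then $Q^j(\text{trap})\le2\xi$ for $S^{32}T_2\le j\le k$. If $k\ge T_3$, both *good* and *release* are frozen in episode $k$.

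*Proof.* We use induction on $k$. *Release* has not been played since loading, because $r$ is not visited until after $T_3$, and from then on *release* has been frozen. So $z$ has not been visited since loading, and *stop* has value $0$.

For $j\ge S^{32}T_2$, the spare action at $z$ is frozen. Hence $V^j(z)\le K^{-3}\le\xi$, and (6) gives $Q^j(\text{trap})\le2\xi$.

By Lemmas 1 and 5, *good* is then frozen for $j\ge S^{64}T_2$. For these $j$ we have $V^j(x)\le3\xi$, and (7) gives $Q^j(\text{probe})\le\theta/8$. Since $Q^j(\text{release})\ge\theta/4$, *release* is frozen from episode $S^{96}T_2\le T_3$ onwards. ∎

**Lemma 7 (Marked cells).** Let $k\ge T_4$, and suppose that a cell is marked in episode $t\le(1-1/\ell)k$. Then $V^k(x)\ge v-6g$. If also $t\ge0.9k$, then $V^k(x)\ge1.8v$.

*Proof.* By Lemma 6, the visit in episode $t$ plays *trap*. For $t<j\le k$, equations (6) and (2) give $Q^j(\text{trap})\ge v/(2n_0)$. *Good* satisfies the same bound, and hence so does $V^j(x)$. By (7) and (3),
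$$Q^j(\text{probe})\ge\frac{q}{5n_1}\cdot\frac{v}{2n_0}\ge\frac{Lv}{5n_1}\ge\sqrt S\,\theta .$$
Throughout $I=[(1-\frac1{2\ell})k,\,k)$, the lag of *probe* is therefore at least
$$\frac{k}{3\ell}\sqrt S\,\theta-3\theta k\ge\theta k\ge\Lambda .$$
So every visit to $r$ during $I$ plays *release*.

The cell has a late source with scale $\tau\in[k,2k)$. By (Sch), this source fires at least $S^{10}/(9\ell)$ times during $I$. By (P2), at least a third of these trajectories reach $y_1$. By (O3), they play *pass* at every $y_j$. By (P2) again, at least $S^2/(30\ell)\ge\ell^2n_0$ of them reach $z$, where they play *stop*. Thus
$$V^k(z)\ge Q^k(\text{stop})\ge b(n_0)-b(\ell^2n_0)\ge2v(1-1/\ell).$$
Equation (6) now gives $Q^k(\text{trap})\ge1.9v$. Together with $Q^k(\text{good})\ge v-6g$, this proves the first claim.

Now suppose that $t\ge0.9k$. By Lemmas 5 and 6,
$$\sum_{j<k}Q^j(\text{good})\ge(v-6g)(k-T_2)\ge0.9vk,$$
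$$\sum_{j<k}Q^j(\text{trap})\le5vT_3+2\xi k+5v(k-t)\le0.6vk .$$
The lag of *good* is at least $0.3vk\ge\Lambda$, so *good* is still frozen. Hence $V^k(x)\ge(1-K^{-3})\,1.9v\ge1.8v$. ∎

**Lemma 8 (Bias at the gate).** For $k\ge T_4$, we have $Q^k(\text{go})\ge v+2g$. In every episode, $Q^k(\text{safe})\le v+g$.

*Proof.* The second claim holds because the safe reservoir has value at most $(L+1)g=v+g$.

For the first claim, let $n\le2\ell M$ be the number of draws before episode $k$. Call a draw *exceptional* if it occurred during loading or after episode $(1-1/\ell)k$.

There are at most $q\le64M/\ell$ draws during loading. By (Sch), only sources with $\tau\ge k/6$ contribute to the second kind. Each contributes at most $Nk/(\ell\tau)+O(\ell)$. Summing over the scales and the $\ell^5$ copies, the number of exceptional draws is $O(M/\ell)$. For these draws we use only $V^k(x)\ge0$.

Every other draw reached a cell that was marked by episode $(1-1/\ell)k$. By Lemma 7, that cell has $V^k(x)\ge v-6g$.

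Next consider the $\ell^5$ sources of $E$ whose scale lies in $[k,2k)$. By (Sch), each fires at least $N/100$ times during $[0.9k,0.95k]$. By (P5), at least $M/100-M/\ell\ge M/200$ of these draws reach a cell never drawn before. Each such draw marks its cell, and Lemma 7 gives $V^k(x)\ge1.8v$ there.

The sum of $V^k(x)-v$ over all $n$ draws is therefore at least
$$0.8v\cdot\frac M{200}-O\Big(\frac{vM}{\ell}\Big)-6gn\ \ge\ \frac{vM}{300}-6gn .$$
Dividing by $n$ gives
$$\bar p(\cdot\mid E,\text{draw})V^k\ge v+\frac{v}{600\ell}-6g .$$

By Lemma 3 and (1), the bonus of *draw* is at most $10g$ and the bonus of *go* is at most $5g$. By Lemma 5, $V^k(E)\ge Q^k(\text{draw})$. Since $v=\ell^2g$, we conclude that
$$Q^k(\text{go})\ge v+\Big(\frac{\ell}{600}-21\Big)g\ge v+2g. \qquad ∎$$
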